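# ON THE SERIOUS STEPS OF A BUNDLE METHOD FOR MAXIMAL MONOTONE INCLUSIONS: A COUNTEREXAMPLE AND A SHORT PROOF OF A CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

A theorem of Sagastizábal and Solodov states that the serious steps of their bundle method, if infinite in number, are hybrid proximal point iterations converging to a zero of the operator. We show that this theorem is false as published: for a planar rotation, the serious steps can converge to a point that is not a zero. The statement becomes true when "min" is replaced by "max" in the acceptance test, and it then has a proof of a few lines, because only finitely many serious steps are possible. Infinite sequences of serious steps reappear if the lower bound on the stepsize is also removed. For these we prove convergence directly, for operators with full domain and at least one zero. We also prove linear rates, assuming an error bound and bounded proximal parameters. The proofs use neither proximal point convergence theory nor enlargements of operators.

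## 1. Introduction

Let $T$ be a maximal monotone operator whose domain is all of $\Re^n$. We are concerned with the inclusion

$$0\in T(x), \tag{1}$$

whose solution set $S:=T^{-1}(0)$ is assumed to be nonempty. These assumptions are in force throughout.

Burachik, Sagastizábal and Svaiter [2] introduced a bundle method for (1) that needs only one element of $T(x)$ at each point visited. Its analysis rests on the $\varepsilon$-enlargement of $T$ and the transportation formula of [3], as does that of a later variant by Nagesseur [4]. Sagastizábal and Solodov [6] modified the method by weakening the test for a serious step and keeping the stepsize above a fixed threshold. Their main result, [6, Theorem 4.1], identifies the serious steps with iterations of the hybrid projection–proximal point method of Solodov and Svaiter [7], and deduces convergence and linear rates from the theory of that method.

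Our aim was a simpler proof of that theorem. **It cannot be proved at full strength, because it is false.** We know of no earlier counterexample or correction. We establish the following instead.

- For every admissible choice of parameters, the method of [6] can take infinitely many serious steps and converge to a non-solution. The operator in the example is linear, has a unique zero, and satisfies a global error bound.
- The proof in [6] contains one reversed inequality, and the estimate it was meant to give is valid once "min" is changed to "max" in the acceptance test. The statement so corrected follows from a telescoping sum, which also shows that it is vacuous.
- With the corrected test and no stepsize threshold, the hypothesis of infinitely many serious steps can be met. The same sum then yields convergence, and also the linear rates under an error bound and bounded proximal parameters.

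The tools are familiar. The projection inequality and the use of the error bound follow [7], and the facts on Fejér monotone sequences are classical [1]. Recognizing a solution from the short directions discarded by the algorithm is the idea of [2]; we replace the enlargement machinery used there by one averaged inequality. The only external result on which our convergence proofs depend is that a maximal monotone operator with domain $\Re^n$ maps bounded sets to bounded sets [5, Theorem 1].

In § 2 we recall the hybrid iteration and prove the projection inequality. The bundle method, the published statement and the counterexample occupy § 3. The corrected theorem is proved in § 4, together with what remains true for the original test.

## 2. Hybrid proximal point iterations

An iteration of the hybrid projection–proximal point method (HPPM) of [7] starts from $x^k$ and parameters $\mu_k>0$, $\sigma_k\in[0,1)$. It finds $y^k$ and $v^k\in T(y^k)$ with

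$$\|v^k+\mu_k(y^k-x^k)\|\le\sigma_k\max\{\|v^k\|,\ \mu_k\|y^k-x^k\|\}, \tag{2}$$

and, unless $v^k=0$ or $y^k=x^k$, it sets

$$x^{k+1}:=x^k-\lambda_kv^k,\qquad \lambda_k:=\langle v^k,x^k-y^k\rangle/\|v^k\|^2 . \tag{3}$$

Thus $x^{k+1}$ is the projection of $x^k$ onto the hyperplane through $y^k$ with normal $v^k$. The convergence theorem quoted in [6, Theorem 2.1] assumes that

$$\limsup_k\sigma_k<1,\qquad \sum_k\mu_k^{-2}=+\infty . \tag{4}$$

For linear rates it further assumes that there are $\bar\mu,L,\delta>0$ such that

$$\mu_k\le\bar\mu\ \text{ for all }k,\qquad \operatorname{dist}(y,S)\le L\|v\|\ \text{ whenever } v\in T(y),\ \|v\|\le\delta . \tag{5}$$

We do not use that theorem. The following standard inequality is enough.

**Lemma 2.1** *Let $0\ne v^k\in T(y^k)$, and let $x^{k+1}$ be given by (3) with $\lambda_k\ge0$. Then*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\|x^{k+1}-x^k\|^2\quad\text{for all } z\in S. \tag{6}$$

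**Proof.** Monotonicity gives $\langle v^k,y^k-z\rangle\ge0$, so $\langle v^k,x^k-z\rangle\ge\lambda_k\|v^k\|^2$. Substitute this into

$$\|x^{k+1}-z\|^2=\|x^k-z\|^2-2\lambda_k\langle v^k,x^k-z\rangle+\lambda_k^2\|v^k\|^2 .\qquad∎$$

## 3. The bundle method

### 3.1. The algorithm and the published statement

We consider two acceptance tests for a pair of vectors $v,s$:

$$\langle v,s\rangle>\theta\min\{\|s\|,\|v\|\}^2, \tag{MIN}$$

$$\langle v,s\rangle>\theta\max\{\|s\|,\|v\|\}^2. \tag{MAX}$$

**Algorithm 3.1 Bundle Method (BM)**

Fix one of the two tests, and parameters $\tau,R>0$, $\alpha\in(0,1)$, $\theta\in(1/2,1)$ and $\bar m\in\{0,1,2,\dots\}\cup\{\infty\}$. Start from $x^0\in\Re^n$ and $k=0$, with an empty bundle.

**Major iteration.** Obtain $u^k\in T(x^k)$, and stop if $u^k=0$. Add $(x^k,u^k)$ to the bundle and reset the counter $m$ to $0$.

**Direction.** Let $s$ be the element of least norm in

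$$\operatorname{conv}\{w^j \mid (z^j,w^j)\text{ is in the bundle},\ \|z^j-x^k\|\le\alpha^mR\}.$$

If $\|s\|\le\alpha^m\tau$ and $m<\bar m$, discard $s$, increase $m$ by one and repeat this step. Otherwise put $s^k:=s$ and $m_k:=m$.

**Line search.** For $t=R,\alpha R,\dots,\alpha^{m_k}R$ in turn, form $y=x^k-ts^k/\|s^k\|$ and obtain $v\in T(y)$, leaving the loop as soon as $(v,s^k)$ passes the test. Denote the last values tried by $t_k,y^k,v^k$.

**Null step.** If $(v^k,s^k)$ fails the test, add $(y^k,v^k)$ to the bundle and put $x^{k+1}:=x^k$. Increase $k$ by one and return to "Direction", keeping $m$.

**Serious step.** If it passes, define $x^{k+1}$ by (3) and record $k$ in the set $K_S$. Increase $k$ by one and return to "Major iteration". ∎

**Remark 3.1** With (MIN) and $\bar m<\infty$, this is [6, Algorithm 4.1]. The tolerance TOL appearing there serves only to choose $\bar m$. If $s^k=0$, or if the direction loop never ends, we regard the run as finished, so that $K_S$ is finite. Either test forces $v^k\neq0$ for $k\in K_S$.

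In our notation, the claim under examination is the following.

**Statement 3.1** [6, Theorem 4.1] *Let BM be run with (MIN) and $\bar m<\infty$, and let $K_S$ be infinite.*

*(i) The serious steps are HPPM iterations whose parameters can be chosen to satisfy (4), and $\{x^k\}_{k\in K_S}$ converges to a point of $S$.*

*(ii) Under (5) the convergence is R-linear, and it is Q-linear if moreover $S$ is a singleton.*

### 3.2. A counterexample

Identify $\Re^2$ with the complex plane, and let $T(x)=-\mathrm ix$. This rotation is linear and satisfies $\langle T(x),x\rangle=0$, so it is maximal monotone. Since $\|T(x)\|=\|x\|$, we have $S=\{0\}$, and the error bound in (5) holds with $L=1$.

**Proposition 3.1** *Apply BM to this operator with (MIN), any parameters with $\bar m<\infty$, and a real starting point $0<x^0\le\alpha^{\bar m}R/2$. Then the run is infinite, every step is serious, and $\{x^k\}$ converges to a nonzero point. Hence Statement 3.1 is false.*

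**Proof.** Suppose that all steps before the $k$-th were serious, and that $x^j=r_je^{\mathrm i\varphi_j}$ for $j\le k$, where

$$r_0\ge\dots\ge r_k>0,\qquad 0=\varphi_0<\dots<\varphi_k<\pi .$$

This holds for $k=0$. The bundle consists of the pairs $(x^j,-\mathrm ix^j)$, $j\le k$. All of them are selected for every $m\le\bar m$, because $\|x^j-x^k\|\le2r_0\le\alpha^{\bar m}R$. Therefore $s^k=-\mathrm ip$, where $p$ is the element of least norm in $\operatorname{conv}\{x^0,\dots,x^k\}$.

The points $x^j$ are nonzero and lie in a sector of opening less than $\pi$. So $p\ne0$, and its argument $\psi$ lies in $[0,\varphi_k]$. Minimality of $p$ gives $\langle x^j,p\rangle\ge\|p\|^2>0$ for all $j\le k$. Taking $j=0$ and $j=k$, we get $\psi<\pi/2$ and $\varphi_k-\psi<\pi/2$. Thus $\omega:=\psi+\pi/2$ satisfies

$$\varphi_k<\omega<\pi,\qquad \omega\le\varphi_k+\pi/2 .$$

The first trial point is $y=x^k+Re^{\mathrm i\omega}$, with $v=-\mathrm iy$. As $e^{\mathrm i\omega}$ is orthogonal to $p$,

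$$\langle v,s^k\rangle=\langle y,p\rangle=\langle x^k,p\rangle\ge\|p\|^2>\theta\|s^k\|^2 .$$

So (MIN) holds, and the step is serious with $t_k=R$.

The point $y$ is a positive combination of $e^{\mathrm i\varphi_k}$ and $e^{\mathrm i\omega}$, so it has an argument $\varphi_{k+1}\in(\varphi_k,\omega)$. Formula (3) projects $x^k$ onto the line through $0$ and $y$. Hence $x^{k+1}=r_{k+1}e^{\mathrm i\varphi_{k+1}}$, where

$$r_{k+1}=r_k\cos\beta_k,\qquad\beta_k:=\varphi_{k+1}-\varphi_k\in(0,\pi/2).$$

This completes the induction.

Finally, $\sum_k(1-\cos\beta_k)\le\sum_k\beta_k\le\pi$, so the product of the positive numbers $\cos\beta_k$ is positive. Thus $r_k$ has a positive limit, and the bounded increasing sequence $\varphi_k$ converges. ∎

**Remark 3.2** The proximal parameters used in [6] are $\mu_k=\|s^k\|/t_k$. In the example they are at most $r_0/R$. All the hypotheses of item (ii) are therefore met, and both rate assertions fail as well.

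**Remark 3.3** The error in [6] lies in the estimate of $\|s^k-v^k\|$. Let $a$ be the larger and $b$ the smaller of $\|s^k\|$ and $\|v^k\|$. From (MIN) one correctly obtains

$$\|s^k-v^k\|^2<a^2-(2\theta-1)b^2 . \tag{7}$$

The published proof then bounds the right-hand side by $2(1-\theta)a^2$. In fact it exceeds that quantity by $(2\theta-1)(a^2-b^2)$. Under (MAX), the intended bound on $\|s^k-v^k\|^2$ does hold.

## 4. Direct analysis of the serious steps

For $k\in K_S$, let $c_k$ be the cosine of the angle between $v^k$ and $s^k$. Under either test $c_k>0$, and (3) gives $\|x^{k+1}-x^k\|=t_kc_k$. Null steps do not move the iterate, so summing (6) yields

$$\sum_{k\in K_S}t_k^2c_k^2\le D^2,\qquad D:=\operatorname{dist}(x^0,S). \tag{8}$$

By (6) the iterates are bounded, and each $z^j$ and $y^k$ lies within distance $R$ of an iterate. Since $T$ is bounded on bounded sets, some $M>0$ bounds the norms of all $w^j$ and $v^k$, and hence of all $s^k$.

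We can now prove the corrected theorem. Rates are measured in the number of serious steps.

**Theorem 4.1** *Let $T$ be maximal monotone with domain $\Re^n$ and $S\ne\emptyset$, and let BM be run with (MAX).*

*(i) Each serious step is an HPPM iteration with $\mu_k=\|s^k\|/t_k$ and $\sigma_k=\sqrt{2(1-\theta)}<1$.*

*(ii) If $\bar m<\infty$, there are at most $D^2/(\theta\alpha^{\bar m}R)^2$ serious steps. In particular, Statement 3.1 with (MAX) in place of (MIN) holds, vacuously.*

*(iii) If $\bar m=\infty$ and $K_S$ is infinite, then $\{x^k\}_{k\in K_S}$ converges to some $\bar x\in S$.*

*(iv) If, in the situation of (iii), condition (5) holds for the parameters in (i), then the convergence is R-linear. It is Q-linear if moreover $S=\{\bar x\}$.*

**Proof.** Throughout, $k\in K_S$. From (MAX) and the Cauchy–Schwarz inequality,

$$c_k>\theta,\qquad \theta\|v^k\|<\|s^k\|,\qquad \|v^k-s^k\|^2\le2(1-\theta)\max\{\|v^k\|,\|s^k\|\}^2 . \tag{9}$$

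(i) Since $\mu_k(y^k-x^k)=-s^k$, the last inequality in (9) is (2).

(ii) Every term of the sum in (8) is at least $(\theta\alpha^{\bar m}R)^2$.

(iii) By (8) and (9), $t_k\to0$. Since $t_k\ge\alpha^{m_k}R$, it follows that $m_k\to\infty$. When $m_k\ge1$, a vector $g^k$ was discarded at level $m_k-1$ after the latest reset of the counter, hence while the iterate was equal to $x^k$. It satisfies $\|g^k\|\le\alpha^{m_k-1}\tau$, and it is a convex combination of vectors $w^j\in T(z^j)$ with $\|z^j-x^k\|\le\alpha^{m_k-1}R$.

Fix any $z\in\Re^n$ and $w\in T(z)$. For each of these $j$, monotonicity gives $\langle w^j-w,x^k-z\rangle\ge\langle w^j-w,x^k-z^j\rangle$. Averaging, we obtain

$$\langle g^k-w,\ x^k-z\rangle\ge-(M+\|w\|)\,\alpha^{m_k-1}R .$$

Let $\bar x$ be a cluster point of $\{x^k\}_{k\in K_S}$. Passing to the limit gives $\langle 0-w,\bar x-z\rangle\ge0$. As $(z,w)$ was an arbitrary point of the graph, maximality implies $0\in T(\bar x)$. By (6), $\|x^k-\bar x\|$ is nonincreasing, so it tends to zero.

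(iv) Write $d_k:=\operatorname{dist}(x^k,S)$. By (9) and (5), $\|v^k\|\le\bar\mu t_k/\theta\to0$. For large $k$ the error bound therefore applies at $y^k$, and

$$d_k\le t_k+L\|v^k\|\le(1+L\bar\mu/\theta)\,t_k .$$

Taking the infimum over $z\in S$ in (6), we get

$$d_{k+1}^2\le d_k^2-\theta^2t_k^2\le\Big(1-\frac{\theta^4}{(\theta+L\bar\mu)^2}\Big)d_k^2 .$$

Since $x^{k+1}$ is the next term of $\{x^k\}_{k\in K_S}$, this is Q-linear convergence when $S=\{\bar x\}$. In general, (6) gives $\|\bar x-z\|\le\|x^k-z\|$ for all $z\in S$. Hence $\|x^k-\bar x\|\le2d_k$, and the convergence is R-linear. ∎

**Remark 4.1** Item (iii) neither uses nor asserts the condition $\sum_k\mu_k^{-2}=+\infty$ in (4). The bound $\mu_k\le\bar\mu$ in (iv) is also among the hypotheses of Statement 3.1(ii). There it is automatic, whereas for $\bar m=\infty$ we have to assume it.

It is still automatic if $T$ is single-valued and Lipschitz continuous with constant $\Lambda$. Indeed, $T(x^k)$ belongs to the convex hull defining $s^k$, so for $m_k\ge1$,

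$$\|s^k\|\le\|T(x^k)\|\le\|g^k\|+\Lambda\alpha^{m_k-1}R\le\frac{\tau+\Lambda R}{\alpha R}\,t_k ,$$

and only finitely many $k\in K_S$ have $m_k=0$.

**Remark 4.2** Items (iii) and (iv) are not vacuous. Let $T$ be Lipschitz continuous as above and $\bar m=\infty$. Take $\tau$ so large that $\eta:=2\Lambda R/\tau$ satisfies $1-\eta>\theta(1+\eta)^2$. The direction loop ends whenever $T(x^k)\neq0$, because $s=T(x^k)$ for large $m$. At the stepsize $\alpha^{m_k}R$ we have $\|v-s^k\|\le2\Lambda\alpha^{m_k}R\le\eta\|s^k\|$, which implies (MAX). So all steps are serious, and $K_S$ is infinite unless a zero is reached exactly. For $T(x)=x$ on $\Re$, each step changes $x^k$ by some $\pm\alpha^lR$, so the zero is reached from at most countably many starting points.

**Remark 4.3** The stronger test has a cost: the analysis of null steps in [6, Theorem 4.2] does not carry over. For the rotation of § 3.2 with $\tau<\|x^0\|\le R$, the only trial point has $\langle v,s^0\rangle=\|s^0\|^2$ and $\|v\|^2=\|s^0\|^2+R^2$. It fails (MAX), and adding it to the bundle leaves the direction unchanged. The same null step then repeats forever.

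For general operators one may therefore prefer the test $\langle v,s\rangle>\theta\|s\|^2$ of [2], with $\bar m=\infty$. Our proof of (iii) covers this case too. Here $t_kc_k>\theta R\tau\alpha^{2m_k}/M$, so (8) again forces $m_k\to\infty$, and the rest of that proof is unchanged.

Inequality (8) also shows what survives for the algorithm exactly as published.

**Proposition 4.1** *Let $T$ be as in Theorem 4.1, let BM be run with (MIN) and $\bar m<\infty$, and put $\rho:=\alpha^{\bar m}R$.*

*(i) Each serious step is an HPPM iteration with $\mu_k=\|s^k\|/t_k\le M/\rho$ and some $\sigma_k<1$.*

*(ii) $\sum_{k\in K_S}\min\{\|s^k\|,\|v^k\|\}^2\le M^2D^2/(\theta\rho)^2$.*

*(iii) For any $\mu_k>0$ and $\sigma_k\in[0,1)$ with which the pairs $(y^k,v^k)$, $k\in K_S$, satisfy (2), one has $\sum_{k\in K_S}(1-\sigma_k^2)\le D^2/\rho^2$. In particular, (4) fails whenever $K_S$ is infinite.*

**Proof.** Item (i) follows from (7) and $t_k\ge\rho$. By (8), $\sum_{k\in K_S}c_k^2\le D^2/\rho^2$, so for the other items it suffices to bound $c_k$ from below.

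For (ii), the test (MIN) gives $c_k>\theta\min\{\|s^k\|,\|v^k\|\}/M$.

For (iii), let $a$ be the larger and $b$ the smaller of the norms of $v^k$ and $\mu_k(x^k-y^k)$. The second vector is a positive multiple of $s^k$, so squaring (2) gives

$$2ab\,c_k\ge(1-\sigma_k^2)a^2+b^2\ge2ab\sqrt{1-\sigma_k^2}.$$

Hence $c_k^2\ge1-\sigma_k^2$. ∎

## 5. Concluding Remarks

A relative error bounded away from one makes each projection move the iterate by a fixed fraction of the stepsize. These moves are square-summable, so infinitely many of them are incompatible with a positive lower bound on the stepsize. The method of [6] has such a lower bound. When it takes infinitely many serious steps, its relative errors must therefore tend to one, and it may converge to a non-solution.

With the test (MAX) and no lower bound, an infinite sequence of serious steps converges to a solution, linearly under (5), by a short and direct argument. We have not determined whether some bundle method of this type attains a linear rate for general set-valued operators under the error bound alone.
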